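# The Price of Local Differential Privacy for Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative bandit algorithms use one user's feedback to improve the recommendations made to others. Wang et al. (RecSys 2020) made these algorithms locally differentially private. With $N$ users and $T$ rounds, their added regret grows as $\sqrt T$ and is about $\sqrt N$ times larger than with a trusted server. They regarded this factor as inevitable and left lower bounds open.

We characterize the optimal regret for every linear collaboration structure. One formula, built from Kolmogorov widths with outliers, gives both an algorithm's regret and a lower bound for all interactive protocols. For a fixed context dimension and parameters of bounded second moment, the two match up to logarithms at every horizon, under pure and approximate privacy. For a collaboration matrix $\mathbf W$, contexts of dimension $d$ and long horizons, the worst-case regret under approximate privacy is
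$$\tilde\Theta\Big(\sqrt{d\,\mathrm{rank}(\mathbf W)\,T}+\frac d\epsilon\max_k\sqrt{k\,n_k}\Big),$$
where $n_k$ is the fewest users whose removal brings the rank below $k$. The gap between local and global privacy thus ranges from a constant to $\sqrt N$, and the spectrum of $\mathbf W$ does not determine it.

**CCS CONCEPTS:** Security and privacy → Privacy protections; Theory of computation → Online learning algorithms.

**KEYWORDS:** Local differential privacy; collaborative bandits; minimax regret

## 1 INTRODUCTION

A recommender system sees little feedback from any one person. Collaborative bandit algorithms such as CoLin [21] and GOBLin [5] compensate by sharing observations along a known dependency structure. The sharing also exposes users, since one click can change what everybody is shown. Under local differential privacy, each user protects their feedback before it leaves their device.

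Wang et al. [19] proposed calibrating the noise to the collaboration structure. Their upper bounds suggest that collaboration makes privacy cheaper, and that distrusting the server multiplies its cost by $\sqrt N$. Upper bounds cannot establish either statement. The underlying question is: *given a collaboration structure, what does local privacy cost?*

In this work we answer that question for every structure in their general framework. If $k$ unknown directions are spread over $n$ user–direction pairs, privacy adds regret $\sqrt{kn}/\epsilon$. The hardest such configuration in the structure determines the regret (Theorem 2). In particular, the privacy term need not grow polynomially with $T$.

The difficulty for the algorithm is that one reward mixes directions shared by very different numbers of users, and these call for different amounts of noise. We let each user privately predict their own reward at several noise levels. The server regresses on the differences between consecutive predictions, which are arranged so that noisier differences have lower dimension. For the lower bound, we show that whenever this arrangement is impossible, a greedy procedure produces a hard instance.

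## 2 RELATED WORK

**Collaborative bandits.** CoLin [21] shares rewards through an influence matrix, and GOBLin [5] regularizes with a graph Laplacian. The closest work to ours is [19]. Its locally private CoLin adds regret $\tilde O(\|\mathbf W\|_F\sqrt{dNT}/\epsilon)$.

**Differential privacy.** Private linear bandits with a trusted server were studied in [17, 18]. An additive privacy cost is now known there for stochastic contexts [7] and adversarial contexts (see [23] and the concurrent work of Saha et al. reported in it). Without a trusted server, [9, 24] treat agents with one common parameter, and the privacy term of [24] is $\tilde O(d^{3/4}N^{1/4}\sqrt{T/\epsilon})$ in our notation. Apart from [17], these papers also protect contexts, whereas we follow [19] in protecting rewards. User-level privacy is treated in [15].

Cai et al. [3] give optimal rates for non-interactive federated regression when all servers have the same design distribution. Edmonds et al. [12] characterize non-interactive local privacy for every workload of linear queries. Neither treats users whose data lie in different, overlapping subspaces.

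**Techniques.** We use the staged elimination of [1, 8], the tree-based mechanism [6, 10], and the uncertainty weights of [14]. Such weights, with noise shaped by the regression geometry, are used for privacy in [7, 23]. Our lower bound builds on score and Fisher information arguments [2, 3, 4]. The numbers $n_k$ are Wei's generalized Hamming weights [20] in reverse order, and fitting subspaces with outliers is a classical problem [13]. Our contributions are the characterization, the decomposition of rewards that attains it, and the matching hard instances.

## 3 PRELIMINARIES

### 3.1 Collaborative Contextual Bandits

A *collaboration structure* is a list of known matrices $\Phi_1,\dots,\Phi_N\in\mathbb R^{D\times d}$. In round $t$, user $u_t$ arrives with a set $\mathcal X_t$ of at most $K$ arms in the unit ball of $\mathbb R^d$, where $K\ge2$. Arm $x$ has feature $\phi=\Phi_{u_t}x$ and reward $r_t(x)\in[-1,1]$ with mean $\langle\theta,\phi\rangle$. Only the played arm's reward is seen, and only by $u_t$.

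The users and arm sets are arbitrary but fixed in advance, and they are revealed publicly round by round. Given $\theta$, the reward tables $r_t(\cdot)$ are independent across rounds. The regret is
$$\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}\langle\theta,\Phi_{u_t}x\rangle-\langle\theta,\Phi_{u_t}x_t\rangle\Big).$$

CoLin has $\Phi_u=w_u\otimes I_d$, where $w_u$ is row $u$ of $\mathbf W$. GOBLin has the same form with $\mathbf W=(I+\mathbf L)^{-1/2}$, for a graph Laplacian $\mathbf L$. By projecting $\theta$, we may take $D$ to be the dimension of the span of all features.

We consider two assumptions on the parameter.

- **Fixed:** $\|\theta\|\le B$, or equivalently $\theta\theta^\top\preceq B^2I$.
- **Random:** $\theta$ has an unknown law with $\mathbb E\,\theta\theta^\top\preceq B^2I$, and is drawn after the users and arm sets are fixed.

The second class contains the first. It also contains populations with independent, centred preference vectors of norm at most $B$ each.

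### 3.2 Differential Privacy

The server and the users exchange finitely many public messages, with each sender determined by the transcript so far. A user's message may depend on the transcript, their own rewards and their private coins. The server chooses the arms. Its coins and choices are part of the transcript $Z$.

**Definition 1 (Local differential privacy).** *A protocol is $(\epsilon,\delta)$-locally private if, for any two sequences of reward tables that differ in one round, the laws of the transcript satisfy $\mathbb P(Z\in O)\le e^\epsilon\,\mathbb P'(Z\in O)+\delta$ for all events $O$.*

As in the sensitivity analysis of [19], the protected unit is one reward. We assume $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2$. Let $R_{\rm fix}(B)$ and $R(B)$ be the minimax regrets of such protocols over the fixed and random classes.

Write $\Pi_H$ for orthogonal projection onto $H$, $\|z\|_A^2=z^\top Az$, and
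$$L=\max\{1,B\max_u\|\Phi_u\|\},\qquad \lambda=1+\log(1+T^3L^2).$$
The symbols $\lesssim$ and $\asymp$ hide factors polylogarithmic in $T,K,d,L,1/\epsilon$, and in $1/\delta$ when $\delta>0$.

## 4 THE PRICE OF LOCAL PRIVACY: STARTING FROM COLIN

Let $n_k(\mathbf W)$ be the fewest rows whose deletion leaves rank less than $k$, and let
$$\Lambda(\mathbf W)=\max_k\sqrt{k\,n_k(\mathbf W)}.$$

**Theorem 1 (Optimal regret for CoLin).** *For every $\mathbf W\neq0$, $d$ and $B>0$ there is a $C_0$, independent of $\epsilon$, such that for $\delta>0$ and $T\ge C_0/\epsilon$,*
$$R_{\rm fix}(B)\asymp\sqrt{d\,\mathrm{rank}(\mathbf W)\,T}+\frac{d\,\Lambda(\mathbf W)}\epsilon.$$
*With a trusted server, the same holds with $\mathrm{rank}(\mathbf W)$ in place of $\Lambda(\mathbf W)$. The upper bounds hold for all $T$. For $\delta=0$, the local lower bound is unchanged and the local upper bound gains a factor $\sqrt d$ in its second term.*

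The proof is in Appendix D. Distrusting the server multiplies the privacy term by $\Lambda(\mathbf W)/\mathrm{rank}(\mathbf W)$. We illustrate this with the two extreme cases of [19] and one between them.

- **Uniform matrix.** The rank is $1$ and $\Lambda=\sqrt N$. The factor $\sqrt N$ is indeed inevitable.
- **Identity, or any invertible matrix.** Here $n_k=N-k+1$, so $\Lambda=\Theta(N)$. Local and global privacy cost the same up to logarithms.
- **Communities.** Let $\mathbf W$ average within $\ell$ groups of sizes $N_1\ge\dots\ge N_\ell$. Then $n_k=N_k+\dots+N_\ell$. Take $\ell=\sqrt N$. Equal groups give $\Lambda=\Theta(N^{3/4})$, while one large group and $\ell-1$ singletons give $\Lambda=\Theta(N^{1/2})$.

The last two matrices are orthogonal projections of equal rank. Hence no function of the spectrum gives the price of local privacy.

## 5 GENERAL FRAMEWORK AND APPLICATION TO GOBLIN

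### 5.1 Collaboration Widths

At a finite horizon, approximate dependence among users matters as much as exact dependence. We therefore need a quantitative form of $n_k$.

**Definition 2 (Collaboration width).** *For a subspace $H$, list the singular values of all the matrices $\Pi_{H^\perp}\Phi_1,\dots,\Pi_{H^\perp}\Phi_N$ together in decreasing order, padded with zeros. The width $\sigma_{k,n}$ is the minimum of the $n$-th entry over all $H$ with $\dim H<k$.*

For $d=1$, this is the accuracy with which a subspace of dimension below $k$ can fit all users except $n-1$. Define
$$\Psi(B)=\max_{1\le k,n\le T}\ \min\Big\{T,\ \ TB\sigma_{k,n},\ \ \sqrt{kT}+\frac{\sqrt{kn}}\epsilon\Big\}.\tag1$$
To avoid additive constants, we assume that the values of $\Psi$ in our statements are at least $1$.

**Theorem 2 (Optimal regret for every structure).** *For every structure and horizon, and $\delta>0$,*
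$$\Psi(B)\lesssim R(B)\lesssim\min\{K,d\}\,\Psi(B),\qquad \Psi(B/\sqrt D)\lesssim R_{\rm fix}(B)\lesssim\Psi(B).$$
*For $\delta=0$, the lower bounds are unchanged and the upper bounds hold with $\epsilon/\sqrt d$ in place of $\epsilon$.*

Thus $R(B)\asymp\Psi(B)$ whenever $d$ is bounded, and also whenever $K$ is bounded and $\delta>0$. Theorem 2 follows from Theorems 3–5 below.

### 5.2 A Locally Private Algorithm

Rescale so that $B=1$. Put $\epsilon_0=\epsilon$ if $\delta>0$, and $\epsilon_0=\epsilon/\sqrt d$ otherwise. Let $\psi\ge1$ be at least the value of (1) at privacy level $\epsilon_0$. Regret never exceeds $2T$, so assume $\psi<T$. Set
$$\eta=\psi/T,\qquad h=1+\lfloor\log_2T\rfloor,\qquad K_0=\min\{K,d\}.$$
Let $J$ be the least positive integer with $2^J\ge\epsilon_0^{-2}$, so that $1\le2^J\epsilon_0^2\le2$.

**Lemma 1 (Shared and personal directions).** *For each $\Delta\in[\eta,1]$ and $1\le j\le J+1$, there are subspaces $H_j$ and $F_{u,j}\perp H_j$, with $F_{u,J+1}=\{0\}$, such that*
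$$\dim H_j\le2^{j+1-J}\psi\Delta,\qquad \sum_u\dim F_{u,j}\le2^{-j}\psi/\Delta,\qquad \|E_{u,j}\|\le\eta,$$
*where $E_{u,j}=(I-\Pi_{H_j}-\Pi_{F_{u,j}})\Phi_u$.*

*Proof.* For real $n\in(0,T]$, let $k=1+\lfloor\min\{\psi^2/T,\epsilon_0^2\psi^2/n\}\rfloor\le T$. At the pair $(k,\lceil n\rceil)$, the first and third terms in (1) exceed $\psi$. Hence $\sigma_{k,\lceil n\rceil}\le\eta$, and some $H$ of dimension at most $k-1$ leaves fewer than $n$ singular values above $\eta$. Let $F_u$ be the span of user $u$'s corresponding left singular vectors. Use $n=2^{-j}\psi/\Delta$ for $j\le J$, and $n=1$ for $j=J+1$. ∎

**An estimator for accuracy $\Delta$.** Put $H_0=\{0\}$ and $S_j=2^{J-j}/\Delta^2$ for $0\le j\le J$. Lemma 1 gives
$$S_j\dim(H_j+H_{j+1})\le6\psi/\Delta.\tag2$$
The estimator keeps the following public state.

- For each user $u$ and $1\le j\le J$: a matrix $C_{u,j}$, initially $G_j=8L^2\Pi_{H_j}+8\eta^2\Pi_{H_j^\perp}$, and a vector $\tilde b_{u,j}$, initially zero.
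- For $0\le j\le J$: a matrix $A_j$, initially $144\eta^2I$, and a vector $c_j$, initially zero.

For a feature $\phi$ of user $u$, define
$$e_0=0,\qquad e_j=G_jC_{u,j}^{-1}\phi\quad(1\le j\le J),\qquad e_{J+1}=\phi,\qquad z_j=e_{j+1}-e_j.$$
Then $\phi=\sum_{j=0}^Jz_j$, and the estimated reward is $\hat\mu(\phi)=\sum_jz_j^\top A_j^{-1}c_j$. Call $\phi$ *familiar* if $\|\phi\|_{C_{u,j}^{-1}}\le1$ for all $j$. Call it *ready* if also $\|z_j\|_{A_j^{-1}}\le1$ for all $j$.

An update with feature $\phi$ and reward $r$ has two steps. The variables $\zeta$ have independent standard Laplace coordinates if $\delta=0$, and standard Gaussian coordinates otherwise. The multiplier $\kappa$ is set in Theorem 3.

1. If $\phi$ is familiar, the user publishes $p_0=r+\kappa\zeta/\epsilon_0$. The server computes $p_j=\phi^\top C_{u,j}^{-1}\tilde b_{u,j}$ for $1\le j\le J$ and sets $p_{J+1}=0$. For $0\le j\le J$, it adds $z_jz_j^\top/S_j$ to $A_j$ and $z_j(p_j-p_{j+1})/S_j$ to $c_j$.
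2. For $1\le j\le J$, let $w=2^{-j}/\max\{1,\|\phi\|_{C_{u,j}^{-1}}\}$ and add $w\phi\phi^\top$ to $C_{u,j}$. The user passes $w\phi r$ to a tree-based mechanism, which refreshes $\tilde b_{u,j}$.

The tree numbers this user's updates of this estimator consecutively. When a dyadic interval $I$ is completed, the user publishes
$$\sum_{s\in I}w_s\phi_sr_s+\frac{\kappa2^{-j}}{\epsilon_0}\,C_I^{1/2}U_I\zeta_I.\tag3$$
Here $C_I$ is $C_{u,j}$ after the last update in $I$, and $U_I$ is an orthonormal basis for the range of $C_I^{-1/2}\Phi_u$. The vector $\tilde b_{u,j}$ is the sum of the at most $h$ releases in the binary decomposition of the updates so far.

The difference $p_j-p_{j+1}$ has noise variance of order $2^{J-j}$, up to logarithms, and its feature $z_j$ lies near $H_j+H_{j+1}$. By (2), every layer can therefore be learned from about $\psi/\Delta$ samples.

Algorithm 1 also uses the Kiefer–Wolfowitz theorem [16]: a finite set $\mathcal A$ spanning at most $K_0$ dimensions carries a distribution $\pi_{\mathcal A}$ with $\max_{\mathcal A}f^2\le K_0\,\mathbb E_{\pi_{\mathcal A}}f^2$ for every linear $f$.

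> **Algorithm 1: Layered locally private collaborative bandit**
>
> **Inputs:** $\Delta_{\min}\in[\eta,1]$, and $\beta$ from Lemma 3.
>
> **Initialize:** a separate estimator for each $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\Delta_{\min}$.
>
> In each round, let $\mathcal A$ be the offered features and visit the estimators in decreasing order of $\Delta$:
>
> 1. If some $\phi\in\mathcal A$ is not ready, play the first such arm, update this estimator only, and end the round. This is a *forced* round.
> 2. Otherwise, with probability $\Delta_{\min}/\Delta$, play a draw from $\pi_{\mathcal A}$, update this estimator only, and end the round. This is a *sampled* round.
> 3. Otherwise, delete from $\mathcal A$ every $\phi$ with $\hat\mu(\phi)<\max_{\mathcal A}\hat\mu-4\beta\Delta$, and continue.
>
> If no estimator ends the round, play any remaining arm and update nothing.

#### 5.2.1 Privacy Analysis

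**Theorem 3 (Privacy).** *Let $M=1+Jh$. Take $\kappa=2M$ if $\delta=0$, and $\kappa=2M\sqrt{2\log(2M/\delta)}$ otherwise. Then Algorithm 1 is $(\epsilon,\delta)$-locally private.*

*Proof.* All arms, weights and matrices are functions of the earlier transcript. Release (3) is a public linear image of
$$U_I^\top C_I^{-1/2}\sum_{s\in I}w_s\phi_sr_s+\kappa2^{-j}\zeta_I/\epsilon_0,$$
which has at most $d$ coordinates. The matrices $C_{u,j}$ only grow, so changing $r_s$ moves this vector by at most $2w_s\|\phi_s\|_{C_I^{-1}}\le2^{1-j}$ in $\ell_2$, and by at most $2^{1-j}\sqrt d$ in $\ell_1$. The release $p_0$ has sensitivity $2$.

By the Laplace and Gaussian mechanisms [11], each release is $(\epsilon/M,\delta/M)$-private given the past. At most $M$ releases involve the changed round, and all others have identical conditional laws. Adaptive composition finishes the proof. ∎

#### 5.2.2 Regret Analysis

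For each estimator, define the linear function
$$\mathrm{bias}(\phi)=144\eta^2\sum_{j=0}^J\langle\theta,A_j^{-1}z_j\rangle.$$
The next three lemmas are proved in Appendix B. The first two hold regardless of the size of $\theta$.

**Lemma 2 (Forced rounds).** *Estimator $\Delta$ has at most $28(J+1)\lambda\psi/\Delta$ forced rounds.*

**Lemma 3 (Confidence bound).** *Let $\beta=CJ\kappa\sqrt h\log(2KT)$ for a large absolute constant $C$. With probability at least $1-1/T$, every ready feature examined by any estimator satisfies*
$$|\hat\mu(\phi)-\langle\theta,\phi\rangle+\mathrm{bias}(\phi)|\le\beta\Delta.$$

**Lemma 4 (Bias).** *(i) If $\|\theta\|\le1$, every ready $\phi$ has $|\mathrm{bias}(\phi)|\le12(J+1)\eta\le\beta\Delta$.*

*(ii) The sum of $\mathrm{bias}(\phi_t)^2$ over the sampled rounds of estimator $\Delta$ is at most $q_\Delta(\theta)$, where $q_\Delta$ is a nonrandom positive semidefinite quadratic form of trace $O(J^2K_0T\eta^2)$. If $K_0$ is replaced by $d$, then $q_\Delta$ can be chosen to depend on the users and arm sets only through each user's number of visits.*

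**Theorem 4 (Regret).** *In the fixed class, Algorithm 1 with $\Delta_{\min}=\eta$ has regret $\lesssim\psi$. In the random class, with $\Delta_{\min}=\min\{1,K_0\eta\}$, it has regret $\lesssim K_0\psi$.*

*Proof.* Failure of Lemma 3 contributes at most $2$, so work on its event. If round $t$ reaches step 2 of estimator $\Delta$, let $b_{t,\Delta}=\max_{\mathcal A}|\mathrm{bias}|$. Otherwise let $b_{t,\Delta}=0$.

Suppose an optimal arm is in $\mathcal A$ at step 3, and write $b=b_{t,\Delta}$.

- If $b\le\beta\Delta$, all errors are at most $2\beta\Delta$. The optimal arm survives, and all survivors have gap at most $8\beta\Delta$.
- If $b>\beta\Delta$, all errors are at most $2b$. All survivors have gap at most $8b\le8b^2/\Delta$.

Consider a round in which the second case never occurs. It costs at most $16\beta\Delta$ if it ends at estimator $\Delta$, and at most $16\beta\Delta_{\min}$ if it passes all estimators. There are at most $h$ estimators, each with at most $T\Delta_{\min}/\Delta$ sampled rounds in expectation. With Lemma 2, these rounds cost $\lesssim\psi+T\Delta_{\min}$ in total. In the fixed class, Lemma 4(i) excludes the second case, which proves the first claim.

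In general, charge each remaining round to the first estimator at which the second case occurs. The coins in step 2 are fresh, so for every $\theta$,
$$\frac{\Delta_{\min}}{K_0\Delta}\,\mathbb E\Big[\sum_tb_{t,\Delta}^2\,\Big|\,\theta\Big]\le q_\Delta(\theta).$$
The regret given $\theta$ is therefore at most
$$\tilde O(\psi+T\Delta_{\min})+\frac{8K_0}{\Delta_{\min}}\sum_\Delta q_\Delta(\theta).\tag4$$
In the random class, $\mathbb Eq_\Delta(\theta)\le\operatorname{tr}q_\Delta$. For $\Delta_{\min}=K_0\eta$, the expectation of (4) is $\lesssim K_0\psi$. If $K_0\eta>1$, the bound $2T$ suffices. ∎

### 5.3 A Lower Bound for Interactive Protocols

We again take $B=1$. The next two lemmas are proved in Appendix C.

**Lemma 5 (Hard directions).** *Let $k\le n\le T$, $1/T\le\eta\le\sigma_{k,n}$ and $m=2n/k$. There are features $\phi_i=\Phi_{u(i)}x_i$ with $\|x_i\|\le1$, for $1\le i\le n$, and a matrix $G\succeq\eta^2I/2$, such that the vectors $v_i=G^{-1/2}\phi_i$ satisfy*
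$$\text{(a) }\sum_{i:\,u(i)=u}v_iv_i^\top\preceq I\ \text{ for all }u,\qquad \text{(b) }\sum_iv_iv_i^\top\preceq mI,\qquad \text{(c) }\sum_i\|v_i\|^2\ge\frac n{2\lambda}.$$

**Lemma 6 (Information in a transcript).** *Suppose each round's reward table is determined by its own independent sign $y_t$. Take $s$ rounds whose signs have a common mean $\mu\in[-\frac12,\frac12]$, and let $\xi$ be the sum of $(y_t-\mu)/(1-\mu^2)$ over them. Then*
$$\mathbb E\big(\mathbb E[\xi\mid Z]\big)^2\le\mathcal I:=7\min\{s,\epsilon^2s^2\}.$$

**Theorem 5 (Lower bound).** *There is a two-armed instance in the random class on which every $(\epsilon,\delta)$-locally private protocol has regret $\Omega(\Psi(B)/\lambda^2)$. Given any $Q\succeq0$, the instance can be chosen so that $\theta^\top Q\theta\le B^2\operatorname{tr}Q$ always.*

Taking $Q=I$ and the bound $B/\sqrt D$ gives the lower bound on $R_{\rm fix}(B)$.

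*Proof.* **Step 1: choosing $k$ and $n$.** We first show $\sigma_{k+1,n}\le\sigma_{k,n+1}$. An optimal $H$ for $(k,n+1)$ leaves at most $n$ singular values above $\sigma_{k,n+1}$. If it leaves any, adding one of their left singular vectors to $H$ removes that value and increases no other.

Let $(k,n)$ attain (1). If $n<k$, replace both indices by $\lceil k/2\rceil$. By the inequality just shown and monotonicity in $n$, the width does not decrease, while the third term of (1) at most halves. With $\eta=\Psi/T\in[1/T,1]$, we now have
$$k\le n\le T,\qquad \sigma_{k,n}\ge\eta,\qquad \sqrt{kT}+\sqrt{kn}/\epsilon\ge T\eta/2.$$
Apply Lemma 5 and put $s=\lfloor T/n\rfloor$. Then
$$\sqrt{m\mathcal I}\le\sqrt{14}\,\min\Big\{\sqrt{T/k},\ \epsilon T/\sqrt{kn}\Big\}\le15/\eta.\tag5$$

**Step 2: an auxiliary environment.** Let $\gamma=c\eta/\lambda$ for a small absolute constant $c$. Draw $g\sim\mathcal N(0,I)$, and set
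$$\theta=\gamma G^{-1/2}g,\qquad \mu_i=\langle\theta,\phi_i\rangle=\gamma\langle g,v_i\rangle.$$
For each $i$, user $u(i)$ arrives $s$ times with arms $\pm x_i$ and rewards $\pm y_t$. Given $g$, the signs $y_t$ are independent, with mean $\mu_i$ clipped to $[-\frac12,\frac12]$. Leftover rounds offer only the zero arm, with reward zero.

Let $i(t)$ be the index of round $t$ and $a_t\in\{\pm1\}$ the chosen sign. Define the loss as $\sum_t(|\mu_{i(t)}|-a_t\mu_{i(t)})$. Since $\|v_i\|\le1$ by (a), property (c) gives
$$\mathbb E\sum_t|\mu_{i(t)}|=s\gamma\sqrt{2/\pi}\sum_i\|v_i\|\ge\frac{sn\gamma}{3\lambda}.\tag6$$

**Step 3: the actions are weakly correlated with the means.** Let $\xi_i$ be the sum in Lemma 6 for the rounds of index $i$, formed with the clipped mean. Set
$$X_u=\sum_{i:\,u(i)=u}\mathbf 1\{|\mu_i|<\tfrac12\}\,\xi_iv_i,\qquad \bar X_u=\mathbb E[X_u\mid Z,g],\qquad \bar X=\sum_u\bar X_u.$$
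The function $g\mapsto\mathbb E[a_t\mid g]$ is a polynomial in the clipped means, so it is Lipschitz. Differentiating the likelihood of the signs shows that its gradient is $\gamma\,\mathbb E[a_t\sum_uX_u\mid g]$ almost everywhere. As $a_t$ is a function of $Z$, Gaussian integration by parts gives
$$\mathbb E[a_t\mu_i]=\gamma^2\,\mathbb E[a_t\langle v_i,\bar X\rangle]\le\gamma^2\,\mathbb E|\langle v_i,\bar X\rangle|.$$

Given $g$, the signs and coins of different users are independent. They remain independent given $Z$, by induction on the messages, because each message depends only on the earlier transcript and one party's data. For $u\ne u'$, it follows that $\mathbb E\langle\bar X_u,\bar X_{u'}\rangle=\mathbb E\langle X_u,X_{u'}\rangle=0$. By (a) and Lemma 6,
$$\mathbb E\|\bar X\|^2=\sum_u\mathbb E\|\bar X_u\|^2\le\sum_i\mathbb E\big(\mathbb E[\xi_i\mid Z,g]\big)^2\le n\mathcal I.$$
Cauchy–Schwarz, (b) and (5) now give
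$$\sum_t\mathbb E[a_t\mu_{i(t)}]\le s\gamma^2\sqrt{n\cdot m\cdot n\mathcal I}\le15c\,\frac{sn\gamma}\lambda.$$
For $c\le1/90$, this bound, (6) and $sn\ge T/2$ show that the expected loss is at least $T\gamma/(12\lambda)$.

**Step 4: a valid instance.** Let $\mathcal B$ be the event that some $|\mu_i|>\frac12$ or that $\theta^\top Q\theta>\operatorname{tr}Q$. We have $\mathbb E\theta\theta^\top\preceq2c^2\lambda^{-2}I$. For small $c$, Gaussian tails and Markov's inequality give
$$\mathbb P(\mathcal B)\le2Te^{-\lambda^2/(8c^2)}+2c^2/\lambda^2\le4c^2/\lambda^2.$$
Replace $\theta$ by $0$ on $\mathcal B$. The resulting instance satisfies both constraints and needs no clipping. Outside $\mathcal B$, its regret is the loss above. By Cauchy–Schwarz, $\mathcal B$ contributes at most $2T\gamma\sqrt{\mathbb P(\mathcal B)}\le4cT\gamma/\lambda$ to the expected loss. The regret is therefore $\Omega(T\gamma/\lambda)=\Omega(\Psi/\lambda^2)$. ∎

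### 5.4 Local Differential Privacy for GOBLin

The matrix $(I+\mathbf L)^{-1/2}$ is invertible. By Theorem 1, local and global privacy have the same long-run price on every graph. They can differ at shorter horizons, while the graph still helps. On symmetric networks, the ordinary Kolmogorov widths $\sigma_{k,1}$ describe this regime.

**Corollary 1 (Symmetric networks).** *For fixed $d$ and a vertex-transitive graph, up to a further factor $O(\sqrt{\log 2N})$,*
$$R(B)\asymp\max_{k\le T}\min\Big\{T,\ TB\sigma_{k,1},\ \sqrt{kT}+\frac{\sqrt{k\min\{N,T\}}}\epsilon\Big\}.$$

The same formula (1) also determines the regret for a fixed parameter at every horizon, provided the system knows how often each user will visit.

**Corollary 2 (Known visit counts).** *Fix $d$ and any structure, and suppose the visit counts are announced. The minimax regret over $\|\theta\|\le B$, in the worst case over the counts, is $\asymp\Psi^\circ$. Here $\Psi^\circ$ is the maximum of $\Psi(1)$ over the structures $(Q^{1/2}\Phi_u)_u$ with $Q\succeq0$ and $\operatorname{tr}Q\le B^2$.*

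Both proofs are in Appendix D.

## 6 CONCLUSION

The price of local privacy in collaborative bandits is set by how many directions must be learned and how many users they are spread across. Collaboration widths measure both quantities, and they show when the factor $\sqrt N$ of [19] is necessary.

Some gaps remain. When $d$ grows, our bounds differ by $\sqrt d$ under pure privacy and by $\min\{K,d\}$ in the random class. For a fixed parameter with a short horizon and unknown visit counts, the two bounds of Theorem 2 need not match. We have not treated private or adaptively chosen contexts.

## APPENDIX

### A Two Facts about Online Regression

Let $V_0\succ0$ and $V_t=V_{t-1}+w_tz_tz_t^\top$, with $w_t>0$, for at most $T$ steps.

**Lemma 7 (Ridge identity; see [22]).** *For any labels $y_t$, let $\hat y_t=z_t^\top V_{t-1}^{-1}\sum_{s<t}w_sz_sy_s$. Then*
$$\sum_t\frac{w_t(y_t-\hat y_t)^2}{1+w_t\|z_t\|^2_{V_{t-1}^{-1}}}=\min_\vartheta\Big\{\|\vartheta\|_{V_0}^2+\sum_tw_t(y_t-\langle\vartheta,z_t\rangle)^2\Big\}.$$
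*If $y_t=\langle\theta,z_t\rangle$ for all $t$, then $y_t-\hat y_t=\langle\theta,V_0V_{t-1}^{-1}z_t\rangle$.*

*Proof.* After $t-1$ steps, the objective equals its minimum plus $\|\vartheta-\hat\vartheta\|^2_{V_{t-1}}$, where the minimizer $\hat\vartheta$ satisfies $\langle\hat\vartheta,z_t\rangle=\hat y_t$. Adding the next square raises the minimum by the $t$-th summand. The last claim follows from $\sum_{s<t}w_sz_sz_s^\top=V_{t-1}-V_0$. ∎

**Lemma 8 (Counting).** *Let $S\ge1$ and $w_t\le1/S$. Suppose that, in the norm $\|\cdot\|_{V_0^{-1}}$, every $z_t$ has length at most $LT$ and lies within $1/2$ of a fixed subspace of dimension $f$. Then $w_t\|z_t\|^2_{V_{t-1}^{-1}}\ge1/S$ holds for at most $4Sf\lambda$ steps.*

*Proof.* Change coordinates so that $V_0=I$. Delete all other steps, which only increases the remaining norms. If $q$ steps remain, the final determinant is at least $(1+1/S)^q\ge e^{q/(2S)}$. By Fischer's inequality, it is at most the product of the determinants of its blocks on the subspace and its complement. That product is at most $(1+T^3L^2)^fe^{q/(4S)}$. ∎

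### B Proofs for the Algorithm

**Proof of Lemma 2.** Consider the local regression $(u,j)$. Since $\phi-\Pi_{F_{u,j}}\phi=\Pi_{H_j}\phi+E_{u,j}x$, this vector has squared $G_j^{-1}$-norm at most $\frac18+\frac18$. Also $\|\phi\|_{G_j^{-1}}\le LT$. If $\|\phi\|_{C_{u,j}^{-1}}>1$, then $w\|\phi\|^2_{C_{u,j}^{-1}}>2^{-j}$. Apply Lemma 8 with $S=2^j$, and sum over $u$ and $j$ using Lemma 1. There are at most $4J\lambda\psi/\Delta$ unfamiliar updates.

For familiar $\phi$ and $1\le j\le J$, we have $\|e_j\|_{G_j^{-1}}\le\|\phi\|_{C_{u,j}^{-1}}\le1$. So $e_j$ has length at most $3L$ and lies within $3\eta$ of $H_j$. The same is true for $j=0$ and $j=J+1$. Hence $z_j$ has length at most $6L$ and lies within $6\eta$ of $H_j+H_{j+1}$. Lemma 8 and (2) allow at most $24\lambda\psi/\Delta$ familiar updates with $\|z_j\|_{A_j^{-1}}>1$. Summing over $j$ completes the proof. ∎

**Proof of Lemma 3.** Fix $\theta$ and the server's coins. As in [1, 8], run the estimators one after another over the whole horizon, coarsest first. The coarser estimators determine which rounds reach estimator $\Delta$, their sets $\mathcal A$, and the arms played there, because steps 1 and 2 of Algorithm 1 do not use this estimator's rewards. The rounds that update it have updated no coarser estimator. Conditionally on the coarser estimators, its features are thus fixed. Its reward noises $\nu_t=r_t-\langle\theta,\phi_t\rangle$ and its privacy noises are independent and centred.

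In a familiar update, put $\omega_j=r-p_j-\langle\theta,e_j\rangle$ for $0\le j\le J+1$. Then $p_j-p_{j+1}=\langle\theta,z_j\rangle+\omega_{j+1}-\omega_j$. For ready $\phi$, it follows that
$$\hat\mu(\phi)-\langle\theta,\phi\rangle+\mathrm{bias}(\phi)=\sum_{j=0}^J\sum_t\alpha_{j,t}(\omega_{j+1,t}-\omega_{j,t}),\qquad \alpha_{j,t}=\frac{z_j^\top A_j^{-1}z_{j,t}}{S_j}.\tag7$$
Here $t$ runs over the earlier familiar updates, and $\sum_t\alpha_{j,t}^2\le\|z_j\|^2_{A_j^{-1}}/S_j\le1/S_j$.

We claim that, for any coefficients $\alpha$, the sum $\sum_t\alpha_t\omega_{j,t}$ is a linear combination of the $\nu$'s and the coordinates of the $\zeta$'s whose squared coefficients total $O(h\kappa^22^{J-j})\|\alpha\|^2$. This is immediate for $\omega_0=-\kappa\zeta/\epsilon_0$ and $\omega_{J+1}=\nu$.

For $1\le j\le J$, different users involve disjoint variables, so fix one user. Let $C_t$ and $C_t^+$ be their matrix before and after update $t$. Then
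$$\omega_{j,t}=(\nu_t-\hat\nu_t)-\frac{\kappa2^{-j}}{\epsilon_0}\sum_{I\text{ used at }t}\phi_t^\top C_t^{-1}C_I^{1/2}U_I\zeta_I,$$
where $\hat\nu_t$ is the ridge prediction from the labels $\nu$. Familiar updates have weight $2^{-j}$, and no update has larger weight. Lemma 7 with $\vartheta=0$ therefore shows that the linear map $\nu\mapsto(\nu_t-\hat\nu_t)_{t\text{ familiar}}$ has norm at most $\sqrt2$.

For the second term, the Sherman–Morrison formula gives, for familiar $t$,
$$C_t^{-1}\phi_t\phi_t^\top C_t^{-1}\preceq2^{j+1}\big(C_t^{-1}-(C_t^+)^{-1}\big).$$
Over the familiar updates after $I$, these matrices sum to at most $2^{j+1}C_I^{-1}$. Consequently
$$\Big\|\sum_{t\text{ using }I}\alpha_tC_I^{1/2}C_t^{-1}\phi_t\Big\|^2\le2^{j+1}\sum_{t\text{ using }I}\alpha_t^2.$$
Each $t$ uses at most $h$ intervals, and $\epsilon_0^{-2}\le2^J$. This proves the claim.

Since $2^{J-j}/S_j=\Delta^2$, the coefficient vector of (7) has norm $O(J\kappa\sqrt h\,\Delta)$. The variables are independent, centred and uniformly subexponential. By Bernstein's inequality, (7) exceeds $\beta\Delta$ in absolute value with probability at most $(2KT)^{-4}$. A union bound over rounds, arms and estimators finishes the proof. ∎

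**Proof of Lemma 4.** Let $\mathrm{bias}_j=144\eta^2\langle\theta,A_j^{-1}z_j\rangle$. For ready $\phi$,
$$|\mathrm{bias}_j|\le144\eta^2\|\theta\|_{A_j^{-1}}\le12\eta\|\theta\|,$$
which proves (i).

For (ii), fix $j$, let $\Pi$ project onto $H_j+H_{j+1}$, and put $\theta'=\theta-\Pi\theta$. Apply Lemma 7 to the server's regression $j$, with labels $\langle\theta,z_j\rangle$ and $\vartheta=\Pi\theta$. Sampled features are ready, so
$$\sum_{\rm sampled}\mathrm{bias}_j^2\le2\sum_{\rm familiar}\langle\theta',e_{j+1}-e_j\rangle^2+288\eta^2S_j\|\Pi\theta\|^2.\tag8$$

Let $i\in\{j,j+1\}$ with $1\le i\le J$. Apply Lemma 7 to each local regression $(u,i)$, with labels $\langle\theta',\phi\rangle$ and $\vartheta=\Pi_{F_{u,i}}\theta'$. As $\theta'\perp H_i$, we have $\langle\theta'-\vartheta,\Phi_ux\rangle=\langle\theta',E_{u,i}x\rangle$. Writing $P_t$ for the projection onto the span of $\mathcal X_t$, we obtain
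$$\sum_{\rm familiar}\langle\theta',e_i\rangle^2\le2\sum_{t=1}^T\|P_tE_{u_t,i}^\top\theta'\|^2+16\cdot2^i\eta^2\sum_u\|\Pi_{F_{u,i}}\theta'\|^2.\tag9$$
Inequality (9) holds directly for $i=J+1$, and $e_0=0$.

The right side of (9) and the last term of (8) are nonrandom quadratic forms in $\theta$. By Lemma 1, (2) and $\psi/\Delta\le T$, their traces are $O(K_0T\eta^2)$. The bound $\mathrm{bias}^2\le(J+1)\sum_j\mathrm{bias}_j^2$ gives $q_\Delta$. For the final claim, replace every $P_t$ by $I_d$. ∎

### C Proofs for the Lower Bound

**Proof of Lemma 5.** Start with $G=\eta^2I/2$. In each of $n$ steps, we choose a feature with $\|\phi_i\|_{G^{-1}}=1$ and add $\phi_i\phi_i^\top/m$ to $G$.

The determinant grows in total by at most $(1+1/m)^n\le e^{k/2}<2^k$. So at every step, the span $H$ of the eigenvectors of $G$ with eigenvalue above $\eta^2$ has dimension less than $k$. Moreover, $G^{-1}\succeq\Pi_{H^\perp}/\eta^2$.

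The matrices $\Pi_{H^\perp}\Phi_u$ together have at least $n$ singular values that are at least $\eta$, and fewer than $n$ features have been chosen. Some user $u$ therefore has more such singular values than chosen features. The span of the corresponding right singular vectors contains a unit vector $x$ for which $\Phi_ux$ is $G^{-1}$-orthogonal to all earlier features of $u$. It satisfies $\|\Phi_ux\|_{G^{-1}}\ge1$. Shrink $x$ until equality holds, and choose this feature.

Each user's sum of $\phi_i\phi_i^\top$ stays below $G$. Indeed, in coordinates where $G=I$, we add a unit vector orthogonal to that user's earlier ones, and afterwards $G$ only grows. This proves (a). Property (b) follows from $\sum_i\phi_i\phi_i^\top\preceq mG$.

Let $\rho_l\in[1,1+T^3L^2]$ be the eigenvalues of the final $2G/\eta^2$. The inequality $\log\rho\le\rho-1$ gives $\log\rho_l\le(1+\log\rho_l)(1-1/\rho_l)\le\lambda(1-1/\rho_l)$. Hence
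$$\sum_i\|v_i\|^2=m\sum_l(1-1/\rho_l)\ge\frac m\lambda\,n\log(1+1/m)\ge\frac n{2\lambda}.\qquad∎$$

**Proof of Lemma 6.** Jensen's inequality gives the bound $\mathbb E\xi^2\le4s/3$.

For the other bound, fix a round $t$. Let $f_\pm$ be the densities of $Z$ given $y_t=\pm1$. Averaging Definition 1 over the other signs shows that these two laws are $(\epsilon,\delta)$-indistinguishable. The density $f$ of $Z$ is at least $(f_++f_-)/4$, and
$$\mathbb E\Big[\frac{y_t-\mu}{1-\mu^2}\,\Big|\,Z\Big]=\frac{f_+-f_-}{2f}.$$
Its second moment is thus at most $\int(f_+-f_-)^2/(f_++f_-)$.

Put $\tau=(f_+-e^\epsilon f_-)_++(f_--e^\epsilon f_+)_+$. Then
$$|f_+-f_-|\le(e^\epsilon-1)\min\{f_+,f_-\}+\tau,\qquad \tau\le f_++f_-,\qquad \int\tau\le2\delta.$$
The second moment is therefore at most $(e^\epsilon-1)^2+4\delta\le7\epsilon^2$. Minkowski's inequality over the $s$ rounds gives $7\epsilon^2s^2$. ∎

### D Proofs of Theorem 1 and the Corollaries

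**Proof of Theorem 1.** Here $D=d\,\mathrm{rank}(\mathbf W)$. Define
$$n_k(\Phi)=\min_{\dim H<k}\sum_u\mathrm{rank}(\Pi_{H^\perp}\Phi_u),\qquad \Lambda(\Phi)=\max_k\sqrt{k\,n_k(\Phi)}.$$
Then $\sigma_{k,n}>0$ exactly when $n\le n_k(\Phi)$, and $n_k(\Phi)\ge1$ exactly when $k\le D$. So $\Psi(B)\le\sqrt{DT}+\Lambda(\Phi)/\epsilon$ for all $T$.

Let $\sigma_*$ be the least positive width. For suitable $C_0$ and $T\ge C_0/\epsilon$, we have $T\ge dN$ and
$$T\min\{1,B\sigma_*/\sqrt D\}\ge\sqrt{DT}+\Lambda(\Phi)/\epsilon.$$
Then $\Psi(B/\sqrt D)\ge\max\{\sqrt{DT},\Lambda(\Phi)/\epsilon\}$. By Theorem 2, the local bounds follow once we show
$$d\Lambda(\mathbf W)/2\le\Lambda(\Phi)\le d\Lambda(\mathbf W).$$

View $\mathbb R^{dN}$ as $d$ blocks of length $N$, so that $\Phi_u$ has range $\mathrm{span}(w_u)^d$. Placing a subspace that is optimal for $n_k(\mathbf W)$ in every block gives $n_{k'}(\Phi)\le d\,n_k(\mathbf W)$ for $(k-1)d<k'\le kd$. This proves the right inequality.

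For the left one, let $\dim H<\lceil dk/2\rceil$. Let $H^{(i)}$ consist of the $i$-th blocks of those vectors in $H$ whose earlier blocks vanish. Then $\sum_i\dim H^{(i)}=\dim H<dk/2$, so more than $d/2$ of these spaces have dimension below $k$. Each of them misses at least $n_k(\mathbf W)$ rows. Applying the same filtration to $H\cap\mathrm{span}(w_u)^d$ shows that
$$\mathrm{rank}(\Pi_{H^\perp}\Phi_u)\ge\#\{i:w_u\notin H^{(i)}\}.$$
Thus $n_{\lceil dk/2\rceil}(\Phi)\ge d\,n_k(\mathbf W)/2$, as required.

A trusted server is a single party that holds all rewards. For its upper bound, use one user with structure $\max_u\|\Phi_u\|\,I_D$. This has $n_k=D-k+1$, which gives regret $\lesssim\sqrt{DT}+D/\epsilon$.

For its lower bound, choose $D$ linearly independent features and let $G=\sum_i\phi_i\phi_i^\top$. Put $\eta=(\sqrt{DT}+D/\epsilon)/T$. For large $C_0$, we have $\eta\le1$ and $G\succeq\eta^2I/2$. The $v_i$ are orthonormal, so the conclusions of Lemma 5 hold with $k=n=D$ even when one party owns all the features. Inequality (5) and Steps 2–4 of Theorem 5 then apply unchanged, with $Q=I$ and $B/\sqrt D$ rescaled to $1$. ∎

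**Proof of Corollary 1.** For the upper bound, $\sigma_{k,n}\le\sigma_{k,1}$, and $\sigma_{k,n}=0$ when $n>dN$.

For the lower bound, let $\ell=1+\lfloor\log_2N\rfloor$ and $k'=\lceil k/\ell\rceil$. A subspace attaining $\sigma=\sigma_{k',\lceil N/2\rceil}$ leaves fewer than $N/2$ users with a singular value above $\sigma$. Graph automorphisms act isometrically and permute the $\Phi_u$. Take the sum of the images of this subspace under $\ell$ independent uniform automorphisms. It has dimension less than $k$, and each user is exceptional for all $\ell$ images with probability below $1/N$. Some outcome therefore leaves no exceptional user, so $\sigma_{k,1}\le\sigma$. Now use the pair $(k',\min\{\lceil N/2\rceil,T\})$ in (1). ∎

**Proof of Corollary 2.** For the lower bound, apply Theorem 5 to a maximizing structure $(Q^{1/2}\Phi_u)_u$, with bound $1$. The corresponding parameter $Q^{1/2}\theta$ of the original problem always has norm at most $B$.

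For the upper bound, take $Q\succ0$ with $\operatorname{tr}Q\le B^2$. Run Algorithm 1 on $(Q^{1/2}\Phi_u)_u$, whose parameter is $Q^{-1/2}\theta$, with $\psi=\sqrt d\,\Psi^\circ$, $K_0=d$ and $\Delta_{\min}=d\eta$. If $d\eta\ge1$, the bound $2T$ suffices. Otherwise, by (4), the regret is at most $a+\theta^\top M_Q\theta$. Here $a\lesssim\Psi^\circ$ does not depend on $Q$, the matrix $M_Q\succeq0$ is known from the visit counts, and $\operatorname{tr}(QM_Q)\le a$.

For any $Q_0\succeq0$ with trace at most $B^2$, the choice $Q=(Q_0+B^2I/D)/2$ gives $\operatorname{tr}(Q_0M_Q)\le2a$. These $Q_0$ form a compact convex set. By the minimax theorem, some finite convex combination $\bar M$ of the $M_Q$ has $\operatorname{tr}(Q_0\bar M)\le3a$ for all of them. Let the server draw $Q$ publicly from this mixture. Taking $Q_0=\theta\theta^\top$ bounds the regret by $4a$ for every $\|\theta\|\le B$. ∎
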